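# A Large Deviations Threshold between Uniqueness and the Folk Theorem for Symmetric Equilibria of Monotone Discrete-time Mean-field Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact symmetric Nash equilibria of $N$-agent discrete-time mean-field games with discount factor $1-e^{-\theta N}$. The state space is finite, transition probabilities are at least $\varepsilon>0$, and costs are smooth, separable and monotone. Policies may depend on the agent's current state, on the history of the empirical measures of transitions, and on a public lottery. We define a constant $\theta_*\in(0,\infty]$ by a large deviations problem for the infinite-population game. If $\theta<\min\{\theta_*,\varepsilon^2\}$, then for large $N$ there is exactly one such equilibrium, and it converges to the mean-field equilibrium. If $\theta>\theta_*$, then every uniformly interior policy that ignores the lottery is played in some exact equilibrium for an exponentially long time. The transition is therefore sharp whenever $\theta_*\le\varepsilon^2$, which holds under a sufficiently strong externality.

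## 1. Introduction

This paper asks how patient the agents of a finite mean-field game can be before the infinite-population limit stops describing their Nash equilibria. We show that the answer is governed by large deviations of the empirical measures.

Saldi [20] established a large deviations principle (LDP) for discrete-time mean-field games in which every agent applies the infinite-population equilibrium policy. He contrasted it with the LDPs of [15, 6], which concern true finite-population equilibria of static and of finite-horizon games. In all these works, rare events are an outcome of the equilibrium. Over exponentially long horizons they can also create equilibria. An event of probability $e^{-rN}$ can trigger a collective punishment of size $e^{rN}$, and a single agent changes the probability of such an event by a factor of order one.

We identify the horizon at which this mechanism starts to work. We consider smooth monotone games on a finite state space with transition probabilities at least $\varepsilon$, and symmetric policies based on aggregate observations. The critical exponent $\theta_*$ is the smallest possible sum of two terms. The first is the rate of a fluctuation that carries the population to a situation in which collective incentives pay for themselves. The second is the rate of the events that trigger those incentives.

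Above $\theta_*$, a folk theorem holds for exact equilibria. Below $\min\{\theta_*,\varepsilon^2\}$, the equilibrium is unique, although policies may depend on the whole public history. The two statements meet when $\theta_*\le\varepsilon^2$, and Proposition 2 shows that this holds for strong externalities. When $\theta_*>\varepsilon^2$, we do not settle the range between these two numbers. Section 3 compares the result with earlier work, of which the closest is that of Sugaya and Wolitzky [21] on repeated games.

**Notation.** For a finite set $\mathsf X$, let $\mathcal P(\mathsf X)$ be the probability measures on $\mathsf X$, and $\mathcal P_N$ the empirical measures of $N$ points. Functions are columns and measures are rows. For a vector $v$, $\operatorname{av}v$ is the average of its entries, $\operatorname{osc}v=\max v-\min v$, and $[v]=v-(\operatorname{av}v)\mathbf 1$. For a matrix $z$, $[z]$ is obtained by centering each row, and $z\equiv z'$ means $[z]=[z']$. A vector used as a matrix stands for the matrix with all rows equal to it. The operations $Q/P$ and $\odot$ are entrywise. For stochastic matrices,
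$$R_\mu(Q|P)=\sum_{x,y}\mu(x)Q(x,y)\log\frac{Q(x,y)}{P(x,y)}.$$
Conditional expectation at time $t$ is $\mathbb E_t$. The constants $c,C>0$ and $\rho<1$ do not depend on $N$ and may change from line to line.

## 2. Game Model

There are $N$ agents with a finite state space $\mathsf X$, $|\mathsf X|\ge2$. As in [10, 12], an action is the law of the next state. At time $t$, Agent $i$ chooses $a_i(t)\in\mathsf A(x_i(t))\subset\mathcal P(\mathsf X)$, and the states $x_i(t+1)\sim a_i(t)$ are drawn independently. Let
$$e^N(t)=\frac1N\sum_i\delta_{x_i(t)},\qquad b^N(t)=\frac1N\sum_i\delta_{(x_i(t),x_i(t+1))}.$$
For a discount factor $\beta=\beta_N<1$, Agent $i$ minimizes
$$\mathbb E\sum_{t\ge0}\beta^t\big(\ell(x_i(t),a_i(t))+f(x_i(t),e^N(t))\big).$$

We regard $\mathsf A=\prod_x\mathsf A(x)$ as a set of stochastic matrices. We write $f(\mu)=f(\cdot,\mu)$, $\ell_P(x)=\ell(x,P(x,\cdot))$ and $\mathsf c(P,\mu)=\ell_P+f(\mu)$.

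The public history at time $t$ consists of $e^N(0)$, of $b^N(0),\dots,b^N(t-1)$, and of independent uniform variables $\zeta(0),\dots,\zeta(t)$, called the lottery. A *policy* assigns measurably to each public history a matrix in $\mathsf A$, whose row $x$ is the action of the agents in state $x$. Rows of unoccupied states are disregarded. A policy is an *equilibrium* if, when all agents use it, no agent can lower her cost after any public history by any deviation.

**Assumption 1.**

(a) Each $\mathsf A(x)$ is nonempty, compact and convex, and $a(y)\ge\varepsilon>0$ for all $a\in\mathsf A(x)$ and all $y$.

(b) Each $\ell(x,\cdot)$ is continuous and convex, and $H(x,z)=\min_{a\in\mathsf A(x)}\{\ell(x,a)+az\}$ is $C^2$ in $z$ with bounded Hessian.

(c) The map $f$ is $C^1$ and monotone: $(\mu-\nu)(f(\mu)-f(\nu))\ge0$.

Conditions (a) and (b) hold for every entropy-regularized model with finitely many actions and positive transition probabilities that do not depend on the population. Taylor expansion of $H$ in the inequality $\ell(x,a)+az'\ge H(x,z')$, followed by optimization in $z'$, gives
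$$\ell(x,a)+az\ge H(x,z)+c|a-\nabla H(x,z)|^2.\tag{1}$$
For a matrix $z$, let $\mathsf H(z)(x)=H(x,z(x,\cdot))$, and let $\mathsf P(z)\in\mathsf A$ have rows $\nabla H(x,z(x,\cdot))$.

The infinite-population limit is described by the following proposition, proved in Section 4.1.

**Proposition 1.** Under Assumption 1, there are $C^1$ maps $U:\mathcal P(\mathsf X)\to\mathbb R^{\mathsf X}$ and $\Phi:\mathcal P(\mathsf X)\to\mathcal P(\mathsf X)$, and a number $\bar{\mathsf c}$, such that
$$U(\mu)+\bar{\mathsf c}\mathbf 1=f(\mu)+\mathsf H(U(\Phi\mu)),\qquad \Phi\mu=\mu P^{\mathbf m}(\mu),\qquad P^{\mathbf m}(\mu):=\mathsf P(U(\Phi\mu)).\tag{2}$$
The iterates of $\Phi$ converge uniformly and geometrically to a point $\bar\mu$. For every $\mu$ and every matrix $\xi$, the equation
$$z=U(\mu\mathsf P(z))+\xi\tag{3}$$
has a unique solution $\mathsf z(\mu,\xi)$. This solution is $C^1$ and uniformly Lipschitz in $\xi$.

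Thus $P^{\mathbf m}$ is the mean-field equilibrium policy in feedback form.

### 2.1. Main Result

The definition of $\theta_*$ has two ingredients, which we call paths and plans.

A path describes a fluctuation of the population. Put
$$\Psi(\mu,\xi)=f(\mu)+\mathsf H(\mathsf z(\mu,\xi))-\bar{\mathsf c}\mathbf 1-U(\mu).$$
This is the change of equilibrium costs caused by a charge $\xi(x,y)$ on moves from $x$ to $y$. Adding a constant to row $x$ of $\xi$ only adds that constant to $\Psi(\mu,\xi)(x)$. Define
$$\mathcal L_\mu=D_\xi\Psi(\mu,0),\qquad M(\mu,Q)v=\mathcal L_\mu\big((Q/P^{\mathbf m}(\mu))\odot v\big).\tag{4}$$
The matrix $M(\mu,Q)$ measures how present costs respond to continuation costs on the event that the population moves according to $Q$. Its entries may be negative. Write $M(\mu)=M(\mu,P^{\mathbf m}(\mu))$, so that $M(\mu)\mathbf 1=\mathbf 1$. We show in Section 4.1 that there is a unique row $\bar\omega$ with $\bar\omega M(\bar\mu)=\bar\omega$ and $\bar\omega\mathbf 1=1$.

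A *path* is a finite, possibly empty, sequence of stochastic matrices $Q_t$ together with a starting point $(\mu_0,\omega_0)$. It generates
$$\mu_{t+1}=\mu_tQ_t,\qquad\omega_{t+1}=\omega_tM(\mu_t,Q_t),\qquad J=\sum_tR_{\mu_t}(Q_t|P^{\mathbf m}(\mu_t)).\tag{5}$$
Its *rate* $J$ has the form of the rate function in [20], written for the empirical measures of transitions. Let $\hat\omega_t=\omega_t/(\omega_t\mathbf 1)$, and call the last pair $(\mu_t,\hat\omega_t)$ the *endpoint*. The path is *admissible* if it starts at $(\bar\mu,\bar\omega)$, all $Q_t$ have positive entries, and all $\omega_t\mathbf 1$ are positive.

A plan describes behavior that the population could be induced to follow. A *plan* from $\mu_0$ is a sequence of matrices $z_0,\dots,z_{n-1}$, adapted to a filtration on a finite probability space that is trivial at time $0$. It generates $P_t=\mathsf P(z_t)$, $\mu_{t+1}=\mu_tP_t$, and
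$$v_n=U(\mu_n),\qquad v_t=\mathsf c(P_t,\mu_t)-\bar{\mathsf c}\mathbf 1+P_t\mathbb E_tv_{t+1},\qquad g_t=z_t-\mathbb E_tv_{t+1}.\tag{6}$$
Here $g_t$ is the additional incentive that makes $P_t$ optimal.

Suppose that all agents pay a common penalty, of expected size $\lambda$, when the empirical transition matrix equals $Q$. An agent who moves from $x$ to $y$ then expects to pay $\lambda Q(x,y)/P(x,y)$. For $r>0$ and $\sigma=\pm1$, we therefore define the price of an incentive and of a plan by
$$\kappa_r(\mu,P,g)=\min\{\lambda\ge0:\ g\equiv\lambda Q/P\text{ for some stochastic }Q\text{ with }R_\mu(Q|P)\le r\},$$
$$K_r^\sigma=\sum_{t<n}\mathbb E\,\kappa_r(\mu_t,P_t,\sigma g_t).$$
The sign $\sigma$ distinguishes penalties from rewards. The function $\kappa_r$ is the gauge of a convex set, so it is subadditive in $g$. The $\chi^2$ bound on relative entropy and Pinsker's inequality give
$$c|[g]|\le\kappa_r\le C(1+r^{-1/2})|[g]|,\qquad |[g]|\le C\sqrt{r/\min\mu}\;\kappa_r.\tag{7}$$

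**Definition 1.** The constant $\theta_*$ is the infimum of $J+r$ over all $r>0$ and all admissible paths, with rate $J$ and endpoint $(\mu,\hat\omega)$, such that some plan from $\mu$ and some sign $\sigma$ satisfy
$$\sigma\,\hat\omega\,(v_0-U(\mu))+K_r^\sigma<0.\tag{8}$$
We set $\inf\emptyset=\infty$.

This definition involves only the infinite-population game. We can now state our main result.

**Theorem 1.** Let Assumption 1 hold. Then $\theta_*>0$. Suppose that $T_N=(1-\beta_N)^{-1}\ge N$ and that $N^{-1}\log T_N\to\theta\in[0,\infty]$.

(a) If $\theta<\min\{\theta_*,\varepsilon^2\}$, then for all large $N$ there is exactly one equilibrium. It has the form $P_N^*(e^N(t))$, and $P^*_N-P^{\mathbf m}\to0$ uniformly.

(b) If $\theta>\theta_*$, then there is $r>0$ with the following property. Let $\mathsf A_0$ be a compact subset of the relative interior of $\mathsf A$. For all large $N$, every $\mathsf A_0$-valued policy that ignores the lottery coincides with some equilibrium at all histories with $t\le e^{rN}$.

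In case (b), the law of the whole particle system up to time $e^{rN}$ is that of the prescribed policy. Thus the Nash property no longer determines its law of large numbers or its rate function.

As an illustration, take $\mathsf X=\{0,1\}$ and $f(x,\mu)=\alpha\mu(1)$. Let each agent mix, with entropy regularization of weight one, between two free actions that lead to state $1$ with probabilities $1/4$ and $3/4$. Then $P^{\mathbf m}$ has all entries $1/2$, whatever $\alpha$ is. If both rows of $Q$ equal $(1-q,q)$, formula (12) below gives
$$M(\bar\mu,Q)\mathbf 1=\big(1-\tfrac\alpha4(q-\tfrac12)\big)\mathbf 1.$$
Step 2 in the proof of Lemma 3 shows that a negative value yields (8) for every $r>R_{\bar\mu}(Q|P^{\mathbf m})$. Hence, for $\alpha>8$, $\theta_*$ is at most the relative entropy of a Bernoulli$(\frac12+\frac4\alpha)$ law with respect to a fair coin. For $\alpha\ge24$ this is less than $\varepsilon^2=1/16$, and the transition is sharp.

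## 3. Comparison with Prior Literature

For a fixed discount factor, noisy aggregate observations cannot support punishments in a large population [11, 19]. For a fixed horizon, Lacker [14] proved that closed-loop equilibria of nondegenerate diffusion games converge to weak mean-field equilibria. In discrete time, Höfer, Soner and Yılmaz [12] obtained uniqueness and mean-field convergence of Markov perfect equilibria for short horizons, without monotonicity.

For ergodic costs, Cardaliaguet and Rainer [4] constructed approximate equilibria whose costs do not converge to the mean-field cost. Their agents monitor each other's individual trajectories. Cohen and Zell [5] constructed approximate equilibria of finite-state ergodic games and proved LDPs for them. Tangpi and Zhang [22] proved convergence of open-loop ergodic equilibria under displacement monotonicity. These results do not locate the transition between the fixed-horizon and the ergodic behavior.

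Sugaya and Wolitzky [21] let the population and the discount factor vary together in repeated games. They showed that collective incentives cannot sustain payoffs far from those of myopic play unless the horizon is nearly exponential in $N$. The relevance of the exponential scale is thus their observation. Theorem 1 treats games with controlled states, proves exact uniqueness of the policy up to a positive exponent, and identifies the critical exponent when $\theta_*\le\varepsilon^2$. A bound on normalized payoffs cannot give part (a). Indeed, Section 4.4 shows that a spread of order $N$ in total costs already supports arbitrary interior behavior for a fixed number of periods, and such a spread is negligible compared with an exponential $T_N$.

Several tools come from earlier work. The recursion for equilibrium values is due to Abreu, Pearce and Stacchetti [2]. Penalties on tail events go back to Mirrlees [18], and the pricing of collective penalties by likelihood ratios appears in [1]. Condition (8) is related to the scores of [9, 13], and the weights $\omega_t$ resemble the recursive multipliers of [17]. Proposition 1 rests on the Lasry–Lions argument [16]; see [10, 3] for related long-time results. The stopping argument in Section 4.3 follows the ideas of Freidlin and Wentzell [8].

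The next result concerns the pure externalities considered in [4]. They do not affect the mean-field equilibrium policy, but they can make $\theta_*$ arbitrarily small.

**Proposition 2.** Let Assumption 1 hold and let $F:\mathcal P(\mathsf X)\to\mathbb R$ be $C^1$. Suppose that some $P$ in the relative interior of $\mathsf A$ has an invariant law $\mu^P$ with $F(\mu^P)\ne F(\bar\mu)$. If $f$ is replaced by $f+\alpha F\mathbf 1$, then $\theta_*\le C\alpha^{-2}$ for large $|\alpha|$. In particular, the transition in Theorem 1 is then sharp.

*Proof.* Assumption 1 still holds, and $[U]$, $\Phi$ and $\bar\mu$ are unchanged. Since $\ell$ has subgradients in the relative interior, $P=\mathsf P(z)$ for some $z$. Take the empty path and the plan $z_t=z$, $t<n$. By (2), $\bar{\mathsf c}=\bar\mu\,\mathsf c(P^{\mathbf m}(\bar\mu),\bar\mu)$. Hence, as $n\to\infty$,
$$n^{-1}\bar\omega(v_0-U(\bar\mu))\to\alpha\big(F(\mu^P)-F(\bar\mu)\big)+O(1).$$
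The vectors $[v_t]$ are bounded independently of $n$ and $\alpha$. So (7) gives $K_r^\sigma\le Cn/\sqrt r$ for $r\le1$. Thus (8) holds for one sign and large $n$, with $r=C'\alpha^{-2}$ and $C'$ large. ∎

## 4. Proof of the Main Result

We first derive estimates for the infinite-population game. We then construct an exact Markov equilibrium of the $N$-agent game and compare all other equilibria with it.

### 4.1. Infinite-population Estimates

Every $P\in\mathsf A$ contracts, by the factor $1-\varepsilon$, both the oscillation of vectors and the $\ell^1$ norm of rows of mass zero. The map $\mathsf H$ contracts oscillations of differences of vectors by the same factor. Consider adapted solutions, with bounded $u_t$ and trivial initial $\sigma$-field, of
$$\mu_{t+1}=\mu_tP_t,\quad P_t=\mathsf P(\mathbb E_tu_{t+1}+g_t),\quad u_t=[\mathsf c(P_t,\mu_t)+P_t\mathbb E_tu_{t+1}],\quad t\ge0.\tag{9}$$
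They satisfy $\operatorname{osc}u_t\le C_0:=2\|\mathsf c\|_\infty/\varepsilon$. Put $\Gamma=\sum_t\mathbb E|[g_t]|$.

**Lemma 1.** Let $(\mu,u,P)$ solve (9), and let $(\tilde\mu,\tilde u,\tilde P)$ be a deterministic solution with $g=0$. Then
$$\sum_t\mathbb E\big(|\mu_t-\tilde\mu_t|^2+|u_t-\tilde u_t|^2\big)\le C\big(|\mu_0-\tilde\mu_0|^2+\Gamma\big),\qquad(\mu_0-\tilde\mu_0)(u_0-\tilde u_0)\ge-C\Gamma.$$

*Proof.* Assume $\Gamma<\infty$. Let $a_t=\mathbb E(\mu_t-\tilde\mu_t)(u_t-\tilde u_t)$, $w=\mathbb E_tu_{t+1}$ and $\tilde w=\tilde u_{t+1}$. Omitting the index $t$, the difference $a_t-a_{t+1}$ is the expectation of
$$(\mu-\tilde\mu)(f(\mu)-f(\tilde\mu))+\mu\big(\ell_P+P\tilde w-\mathsf H(\tilde w)\big)+\tilde\mu\big(\ell_{\tilde P}+\tilde Pw-\ell_P-Pw\big).$$
Since $P$ is optimal for $w+g$, we have $0\le\ell_P+Pw-\mathsf H(w)\le C\min\{1,|[g]|\}$. By monotonicity and (1),
$$a_t-a_{t+1}\ge c\,p_t-C\,\mathbb E|[g_t]|,\qquad p_t=\mathbb E\sum_x\mu_t(x)|P_t(x,\cdot)-\tilde P_t(x,\cdot)|^2.$$
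As $a_t$ is bounded, $\sum p_t<\infty$. The contraction properties, applied forward and backward, give
$$X:=\sum_t\mathbb E|\mu_t-\tilde\mu_t|^2\le C\Big(|\mu_0-\tilde\mu_0|^2+\sum_tp_t\Big),\qquad Y:=\sum_t\mathbb E|u_t-\tilde u_t|^2\le C(X+\Gamma).$$
Hence $a_t\to0$, and $c\sum p_t\le a_0+C\Gamma\le|\mu_0-\tilde\mu_0|\sqrt Y+C\Gamma$. Both claims follow. ∎

*Proof of Proposition 1.* Take $g=0$. A deterministic flow $(\mu_t)$ determines a unique bounded solution of $u_t=[f(\mu_t)+\mathsf H(u_{t+1})]$, continuously in the product topology. The Schauder–Tychonoff theorem therefore gives a solution of (9) from every $\mu_0$. It is unique by Lemma 1. Set $u(\mu_0)=u_0$ and $\Phi\mu_0=\mu_1$.

By Lemma 1, $u$ is Lipschitz and monotone, and $\sum_t|\Phi^t\mu-\Phi^t\nu|^2\le C|\mu-\nu|^2$. Applying this bound at every time shows that the tails of the sum decay geometrically. Thus $\operatorname{Lip}\Phi^t\le C\rho^t$, which gives $\bar\mu$.

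On centered column vectors, the linearization of (9) is
$$m_{t+1}=P_t^\top m_t-\Sigma_tw_{t+1},\qquad w_t=F_tm_t+[P_tw_{t+1}].\tag{10}$$
Here $F_t=[Df(\mu_t)\,\cdot\,]$, $\Sigma_t=\sum_x\mu_t(x)\Sigma_{t,x}$ and $\Sigma_{t,x}=-\nabla^2H(x,u_{t+1})\succeq0$. Its solutions satisfy
$$m_t\cdot w_t-m_{t+1}\cdot w_{t+1}=m_t\cdot F_tm_t+w_{t+1}\cdot\Sigma_tw_{t+1}\ge c|\Sigma_tw_{t+1}|^2.$$
Consequently, a square-summable solution is determined by $m_0$.

Take two sequences of initial measures that converge to $\mu_0$ and whose normalized differences converge to $m_0$. By Lemma 1, the normalized differences of the solutions are bounded in $\ell^2$. Each coordinatewise limit is the square-summable solution of (10). So $u$ and $\Phi$ are strictly differentiable everywhere, and hence $C^1$. With $k=\operatorname{av}(f+\mathsf H(u\circ\Phi))$ and $\bar{\mathsf c}=k(\bar\mu)$, the function
$$U=u+\sum_{t\ge0}(k\circ\Phi^t-\bar{\mathsf c})\mathbf 1$$
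is $C^1$ and solves (2).

Equation (3) has a solution by Brouwer's theorem, applied to $\nu=\mu\mathsf P(z)$. For two solutions with data $\xi$ and $\tilde\xi$, inequality (1) and the monotonicity of $U$ give
$$c\sum_x\mu(x)|(P-\tilde P)(x,\cdot)|^2\le\sum_x\mu(x)|(P-\tilde P)(x,\cdot)|\;|[\xi-\tilde\xi]|.$$
This proves uniqueness and the Lipschitz bound. If $\Sigma\succeq0$ and $m\cdot Gm\ge0$ for all $m$, then $I+\Sigma G$ is invertible, because $m=-\Sigma Gm$ forces $Gm\cdot\Sigma Gm=0$. The implicit function theorem now shows that $\mathsf z$ is $C^1$. ∎

We record some consequences of this proof. Let $\mu=\mu_0$ and $G_t=Du(\mu_t)$. On centered vectors,
$$L_\mu v:=[M(\mu)v]=[P_0(I+G_1\Sigma_0)^{-1}v],\qquad G_0=F_0+L_\mu G_1P_0^\top.$$
Transposing the second identity shows that $m_{t+1}=L_{\mu_t}^\top m_t$ and $w_t=G_t^\top m_t$ solve (10) with $F_t^\top$ in place of $F_t$. Since $m_t\cdot w_t\ge0$, the identity after (10) gives $\sum_t|\Sigma_tw_{t+1}|^2\le C|m_0|^2$. Hence $\sum_t|m_t|^2\le C|m_0|^2$.

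Therefore $L_\mu^\top$ is a strict contraction for the norms $\|m_0\|^*_\mu=(\sum_t|m_t|^2)^{1/2}$. These norms are continuous in $\mu$, because the series converges geometrically. The same construction applies to $D\Phi$. Passing to dual norms, we obtain continuous families of norms with
$$\|L_\mu v\|_\mu\le\rho\|v\|_{\Phi\mu},\qquad\|D\Phi(\mu)^\top v\|'_\mu\le\rho\|v\|'_{\Phi\mu}.\tag{11}$$

Differentiating (3) gives, with $\xi=(Q/P_0)\odot v$,
$$M(\mu,Q)v=Qv-P_0\,DU(\Phi\mu)(I+\Sigma_0G_1)^{-1}\sum_x\mu(x)\Sigma_{0,x}\,\xi(x,\cdot).\tag{12}$$
Finally, $\omega\mapsto\omega M(\mu)$ preserves mass and acts as $L_\mu^\top$ on rows of mass zero. This gives the existence and uniqueness of $\bar\omega$, and
$$M(\mu)M(\Phi\mu)\cdots M(\Phi^{n}\mu)\to\mathbf 1\bar\omega\quad\text{uniformly in }\mu.\tag{13}$$

**Lemma 2.** Every plan satisfies
$$|v_0-U(\mu_0)|+|[z_0-U(\Phi\mu_0)]|\le C\Gamma\le CK_r^\sigma,$$
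with $C$ independent of $r$ and of the length of the plan.

*Proof.* Continue the plan by the mean-field equilibrium after time $n$. Then $u_t=[v_t]$ solves (9). Put $\Delta_t=v_t-U(\mu_t)$, $d_t=[\Delta_t]$ and $w_t=\mathbb E_td_{t+1}$. Lemma 1 gives $\sum\mathbb E|d_t|^2\le C\Gamma$.

Add constants to the rows of $z_t$ so that each row of $g_t$ has mean zero under $P_t$. Then $z_t=\mathsf z(\mu_t,\xi_t)$ and $\Delta_t=\Psi(\mu_t,\xi_t)$, where $\xi_t=\mathbb E_t\Delta_{t+1}+g_t$. We claim that
$$\|d_t\|_{\mu_t}\le\rho\|w_t\|_{\mu_{t+1}}+C|g_t|+C|w_t|^2.$$
For small $|w_t|+|g_t|$, this follows from (11) after increasing $\rho$. Otherwise it holds because $d_t$ is bounded. Summing gives $\sum\mathbb E|d_t|\le C\Gamma$. Both $|\operatorname{av}\Delta_t-\mathbb E_t\operatorname{av}\Delta_{t+1}|$ and $|[z_t-U(\Phi\mu_t)]|$ are at most $C(|w_t|+|g_t|)$. Together with (7), this completes the proof. ∎

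The restriction $\theta<\varepsilon^2$ enters through the following observation. Let $\mu_0\ge\varepsilon$, $\mu_{t+1}=\mu_tQ_t$ and $P_t\in\mathsf A$. Then
$$\sum_tR_{\mu_t}(Q_t|P_t)\le\theta_2<\varepsilon^2\quad\Longrightarrow\quad\mu_t(x)Q_t(x,y)\ge c(\theta_2)>0.\tag{14}$$
Indeed, the sum is the relative entropy of two Markov chains started from $\mu_0$. Under the chain with kernels $P_t$, a move from $x$ to $y$ at time $t$ has probability at least $\varepsilon^2$. If it has probability $q$ under the other chain, the relative entropy is at least $q\log q-q+\varepsilon^2$.

We can now prove that $\theta_*>0$. If $J+r$ is small, then (14) and Pinsker's inequality make every $|Q_t-P^{\mathbf m}(\mu_t)|$ small. By (11), such steps preserve a bound $\|\hat\omega_t-\bar\omega\|^*_{\mu_t}\le C$, for a suitable fixed $C$. Lemma 2 and (7) then give $|\hat\omega(v_0-U(\mu))|\le C\sqrt r\,K_r^\sigma$. So (8) fails.

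The next lemma shows that, below $\theta_*$, it fails robustly.

**Lemma 3.** Let $0<\theta_1<\min\{\theta_*,\varepsilon^2\}$. There are closed balls $B_1\subset\mathcal P(\mathsf X)$ and $B_2\subset\{\omega:\omega\mathbf 1=1\}$, centered at $\bar\mu$ and $\bar\omega$, and an integer $n_0$, such that every path starting in $B=B_1\times B_2$ with rate $J\le\theta_1$ has the following properties.

(a) $\mu_t\ge c$, $\omega_{t+1}\mathbf 1\ge c\,\omega_t\mathbf 1$, and $|\hat\omega_t|\le C$.

(b) If its length is at least $n_0$, then $(\mu_t,\hat\omega_t)$ lies in the product of the balls of half the radius for some $1\le t\le n_0$.

(c) If its endpoint is $(\mu,\hat\omega)$ and $J+r\le\theta_1$, then every plan from $\mu$ satisfies $\sigma\hat\omega(v_0-U(\mu))+(1-c)K_r^\sigma\ge0$ for both signs.

Moreover, for $r\le\theta_1$, every plan from any $\mu$ satisfies
$$\sigma\bar\omega(v_0-U(\mu))+(1-c)K_r^\sigma\ge-C\Big(1+\sum_{t<C}\mathbb E|[g_t]|\Big).\tag{15}$$

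*Proof.* Fix $\theta_2$ and $\eta>0$ with $\theta_1<\theta_2<\theta_2+\eta<\min\{\theta_*,\varepsilon^2\}$. In Steps 1 and 2, paths start at $(\bar\mu,\bar\omega)$ and have rate at most $\theta_2$.

*Step 1.* If $Q\ge c$ and $P\in\mathsf A$, then $Q^s=Q+s(Q-P)$ is stochastic and $R_\mu(Q^s|P)\le R_\mu(Q|P)+\eta$, for a fixed small $s>0$. Consider an admissible path with $J+r\le\theta_2$ and a plan from its endpoint. By (14), every $Q$ allowed in the definition of $\kappa_r(\mu_t,P_t,\cdot)$ satisfies $Q\ge c$. To see this, append $Q$ to the path when $t=0$, and use $\mu_t\ge\varepsilon$ when $t\ge1$. Since $Q^s/P\equiv(1+s)Q/P$, we get $K^\sigma_{r+\eta}\le K^\sigma_r/(1+s)$. Definition 1 then gives
$$\sigma\hat\omega(v_0-U(\mu))+K_r^\sigma/(1+s)\ge0.\tag{16}$$

*Step 2.* Suppose that a path is admissible up to time $t$, with rate $J_t$ so far. Let $P^\circ=P^{\mathbf m}(\mu_t)$ and $j(Q)=\hat\omega_tM(\mu_t,Q)\mathbf 1$. The function $j$ is affine and $j(P^\circ)=1$.

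For $r>R_{\mu_t}(Q|P^\circ)$ and $\lambda\downarrow0$, the one-step plan $z_0=\mathsf z(\mu_t,\lambda Q/P^\circ)$ satisfies
$$v_0-U(\mu_t)=\lambda M(\mu_t,Q)\mathbf 1-\lambda\mathbf 1+o(\lambda),\qquad K_r^+\le\lambda+o(\lambda).$$
Thus $j(Q)<0$ implies (8). It follows that $j(Q)\ge0$ whenever $J_t+R_{\mu_t}(Q|P^\circ)<\theta_*$.

Taking $Q=Q_t^s$ gives $j(Q_t)\ge s/(1+s)$. By (14) and induction, every path under consideration is admissible. Taking $Q$ in a fixed neighborhood of $P^\circ$ bounds the gradient of $j$. Hence $j(Q_t)=1+O(\gamma_t)$, where $\gamma_t=|Q_t-P^{\mathbf m}(\mu_t)|$.

Let $x_t=\|\hat\omega_t-\bar\omega\|^*_{\mu_t}$. By (11), $x_{t+1}\le\rho x_t+C$ when $\gamma_t$ is small. In all cases, $x_{t+1}\le C(x_t+1)$. By Pinsker's inequality and (14), $\sum\gamma_t^2\le C$, so only boundedly many $\gamma_t$ exceed any fixed level. Therefore $\hat\omega_t$ is bounded.

*Step 3.* Take a path starting at $(\mu_0,\omega_0)\in B$, where the balls have a small radius $\delta$. Precede it by the step $Q=P^{\mathbf m}(\bar\mu)+\mathbf 1(\mu_0-\bar\mu)$ from $(\bar\mu,\bar\omega)$. The new path has rate at most $\theta_2$ and the same measures $\mu_t$. Its normalized weights $\hat\omega_t^\circ$ satisfy $|\hat\omega_0^\circ-\omega_0|\le C\delta$.

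In a fixed neighborhood of $\hat\omega_t^\circ$, the map $\omega\mapsto\omega M(\mu_t,Q_t)/(\omega M(\mu_t,Q_t)\mathbf 1)$ is $C$-Lipschitz. It is a contraction for the norms $\|\cdot\|^*$ when $\gamma_t$ is small. Hence $|\hat\omega_t-\hat\omega_t^\circ|\le C\delta$ for all $t$. For small $\delta$, this proves (a), and (c) follows from (16) and Lemma 2.

For (b), divide the first $n_0=kn$ steps into $k$ blocks of length $n$. On one block, $\sum\gamma_t^2\le C/k$. Choose $n$ using (13) and the convergence of $\Phi^n$, and then choose $k$ by continuity.

*Step 4.* Given a plan from $\mu$, use the same $z_t$ from $\bar\mu$. This changes $\mu_t$, $v_t$ and $g_t$ by $O((1-\varepsilon)^t)$. After boundedly many steps, it changes $R_{\mu_t}(Q|P_t)$ by at most $\theta_2-\theta_1$. By subadditivity and (7), the new plan has price at most $K_r^\sigma+C(1+\sum_{t<C}\mathbb E|[g_t]|)$ at level $\theta_2$. Now (15) follows from (16) for the empty path. ∎

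### 4.2. The Markov Equilibrium

Let $\mu\in\mathcal P_N$ and let all agents use $P\in\mathsf A$ for one step. Denote the expectation by $\mathbb E_{\mu,P}$, the empirical measure of transitions by $b$, and its second marginal by $e'$. Put $\hat P(x,y)=b(x,y)/\mu(x)$ if $\mu(x)>0$, and $\hat P(x,y)=P(x,y)$ otherwise. By the method of types [7, Section 2.1], $b$ takes polynomially many values, and each possible value $\mu\otimes Q$ satisfies
$$(N+1)^{-|\mathsf X|^2}e^{-NR_\mu(Q|P)}\le\mathbb P_{\mu,P}(b=\mu\otimes Q)\le e^{-NR_\mu(Q|P)}.\tag{17}$$

Let $\Lambda=\hat P/P$. By exchangeability, $\mathbb E_{\mu,P}(\Lambda(x,y)\phi(b))$ is the conditional expectation of $\phi(b)$ given that a particular agent moves from $x$ to $y$. We call $(P,z,V)$ a *stage equilibrium* at $\mu$ with continuation $V'(b)\in\mathbb R^{\mathsf X}$ if
$$z=\beta\,\mathbb E_{\mu,P}(\Lambda\odot V'),\qquad P=\mathsf P(z),\qquad V=f(\mu)+\mathsf H(z)=\mathsf c(P,\mu)+\beta\,\mathbb E_{\mu,P}(\hat PV').\tag{18}$$
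One exists for every $V'$, by Brouwer's theorem.

A deviating agent faces a discounted control problem whose state is the public history together with her own state. Hence a policy is an equilibrium exactly when its cost vectors satisfy (18) at every history, with $V'$ averaged over the next lottery. At unoccupied states, we use (18) as the definition of costs and actions. This recursion is a $\beta$-contraction and does not affect the occupied states.

Let $\mathcal V_0(\mu)=\{V:\|V\|_\infty\le T_N(\|\mathsf c\|_\infty+1),\ \operatorname{osc}V\le C_0\}$. Let $\mathcal V_{k+1}(\mu)$ be the convex hull of the vectors $V$ in (18) with $V'(b)\in\mathcal V_k(e')$.

**Lemma 4.** The sets $\mathcal V_k(\mu)$ decrease to a nonempty compact convex set $\mathcal E(\mu)$. It contains the cost vectors of all equilibria at histories with current measure $\mu$. Each of its points is the cost vector, before the first lottery, of an equilibrium that uses finitely many outcomes of each lottery.

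*Proof.* Distinct rows of $\hat P$ are independent. Their expected total variation distance is therefore at most $1-\sum_yP(x,y)P(x',y)\le1-\varepsilon$. So (18) gives
$$\operatorname{osc}V\le2\|\mathsf c\|_\infty+(1-\varepsilon)\max_b\operatorname{osc}V'(b).$$
Hence $\mathcal V_1\subset\mathcal V_0$, and the sets decrease. Equilibrium costs lie in $\mathcal V_0$, and by induction in every $\mathcal V_k$. By compactness and Carathéodory's theorem, every point of $\mathcal E(\mu)$ is a finite convex combination of stage equilibrium costs with continuations in $\mathcal E$. Iterating this decomposition defines the required equilibrium. ∎

For $V:\mathcal P_N\to\mathbb R^{\mathsf X}$, define
$$\xi^V(\mu,P)=\beta\,\mathbb E_{\mu,P}(\Lambda\odot V(e'))-U(\mu P).$$
A stage equilibrium with continuation $V$ has $z=\mathsf z(\mu,\xi^V(\mu,P))$, and its cost vector is
$$U(\mu)+\bar{\mathsf c}\mathbf 1+\Psi(\mu,\xi^V(\mu,P)).\tag{19}$$

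**Lemma 5.** For large $N$ there is a stationary Markov equilibrium $(P^*,z^*,V^*)$ such that, uniformly in $\mu$,
$$P^*=P^{\mathbf m}+o(1),\quad z^*\equiv U\circ\Phi+o(1),\quad V^*=U+a_N\mathbf 1+o(1),\quad(1-\beta)a_N\to\bar{\mathsf c}.$$
Moreover, $[\xi^{V^*}]$ and the Lipschitz constant of $\xi^{V^*}(\mu,\cdot)$ tend to zero uniformly.

*Proof.* Let agents move independently with laws $a_i\ge\varepsilon$. Each $a_i$ contains, with weight $2\varepsilon$, a fair coin between any two states $y,y'$. So the law of the counts of at least $N-2$ agents is within $CN^{-1/2}$, in total variation, of its translate by $\delta_y-\delta_{y'}$.

Now replace the laws $a_i$ by laws $\tilde a_i\ge\varepsilon$, one at a time. The law of the counts changes by at most $CN^{-1/2}\sum_i|a_i-\tilde a_i|$. For $\varphi:\mathcal P_N\to\mathbb R$, the expectation of $\varphi(e')$ changes by
$$N^{-1}\sum_i(\tilde a_i-a_i)\,\mathbb E\nabla\varphi(n_i),\qquad\nabla\varphi(n):=N\big[\big(\varphi((n+\delta_y)/N)\big)_{y}\big].\tag{20}$$
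Here $n_i$ counts the agents other than $i$ at the $i$th replacement. Put
$$\|\nabla\varphi\|=\max_n\|\nabla\varphi(n)\|'_{n/(N-1)},\qquad \mathcal K\varphi(\mu)=\mathbb E_{\mu,P^{\mathbf m}(\mu)}\varphi(e').$$

If one agent's initial state changes from $y'$ to $y$, then under $P^{\mathbf m}$ we have
$$\sum_i|\tilde a_i-a_i|=O(1),\qquad\sum_i(\tilde a_i-a_i)=D\Phi(\mu)(\delta_y-\delta_{y'})+o(1).$$
All the $n_i$ have laws within $O(N^{-1/2})$ of each other, and $n_i/N$ concentrates at $\Phi\mu$. By (11) and (20), for large $N$,
$$\|\nabla\mathcal K\varphi\|\le\rho\|\nabla\varphi\|,\qquad\|\nabla\mathcal K\varphi\|\le C\sqrt N\|\varphi\|_\infty.\tag{21}$$

For constants $A$ and $\eta$, let $\mathcal C$ be the set of functions $V=U+w+(\varphi+\psi)\mathbf 1$, with $w$ centered, such that
$$\max_\mu\|w(\mu)\|_\mu\le\eta N^{-1/2},\qquad\|\psi\|_\infty\le A\eta N^{-1/2},\qquad\|\nabla\varphi\|\le A^2\eta.$$
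Conditioning on one agent's move changes $\mathbb EV(e')$ by $O(1/N)$. Since $U$ is $C^1$ and $1-\beta\le1/N$,
$$\xi^V(\mu,P)=\mathbb E_{\mu,P}w+\beta\,\mathbb E_{\mu,P}(\varphi+\psi)\mathbf 1+o(N^{-1/2}).$$
Apply (20) to $U$ and $\varphi$, for infinitesimal changes of $P$, and apply the total variation bound to $w$ and $\psi$. This shows that $\xi^V(\mu,\cdot)$ has Lipschitz constant at most $CA^2\eta+o(1)$. If $A^2\eta$ is small, Proposition 1 implies that the stage equilibrium is unique. It is therefore continuous in $V$, and it satisfies $|P-P^{\mathbf m}(\mu)|\le C\eta N^{-1/2}$.

By (19), its cost vector is $U+w^++(\varphi^++\psi^+)\mathbf 1$, where
$$w^+=L_\mu\mathbb E_{\mu,P}w+o(N^{-1/2}),\qquad\varphi^+=\bar{\mathsf c}+\beta\mathcal K(\varphi+\psi),\qquad\|\psi^+\|_\infty\le C(1+A^2\eta)\eta N^{-1/2}.$$
By (11) and (21), this vector function belongs to $\mathcal C$ if we choose $A$ large, then $\eta$ small, and then $N$ large.

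The set $\mathcal C$ is convex, and compact modulo constants. Brouwer's theorem gives a fixed point modulo constants. Since $\beta<1$, adding a constant turns it into a fixed point $V^*$. Letting $\eta=\eta_N\to0$ slowly and using (19) proves all the claims. ∎

**Lemma 6.** Let $(P,z,V^*(\mu)+\Delta)$ be a stage equilibrium with continuation $V^*(e')+\Delta'(b)$. For large $N$,
$$|\Delta|+|P-P^*(\mu)|+|[z-z^*(\mu)]|\le C\,\mathbb E_{\mu,P}|\Delta'|.$$
If $[z-z^*(\mu)]\to0$, then there are matrices $M^N(b)=M(\mu,\hat P)+o(1)$, uniformly in $b$, that satisfy the exact identities
$$\Delta=\beta\,\mathbb E_{\mu,P}(M^N\Delta'),\qquad\mathbb E_{\mu,P}(M^N\mathbf 1)=\mathbf 1.\tag{22}$$

*Proof.* Let $\xi=\beta\,\mathbb E_{\mu,P}(\Lambda\odot\Delta')$. Then
$$z=\mathsf z(\mu,\xi^{V^*}(\mu,P)+\xi),\qquad z^*=\mathsf z(\mu,\xi^{V^*}(\mu,P^*)).$$
Proposition 1 and Lemma 5 give $|P-P^*|\le C|[\xi]|$, and the first claim follows. Conversely, (3) gives $|[\xi]|\le C|[z-z^*]|$.

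If the latter tends to zero, differentiating (19) gives $\Delta=\mathcal L_\mu\xi+o(|[\xi]|)$. Hence $\Delta=\mathcal L^N\xi$, where $\mathcal L^N-\mathcal L_\mu$ is a linear map of norm $o(1)$ that depends only on the centered part of its argument. Set $M^Nv=\mathcal L^N(\Lambda\odot v)$. The second identity holds because every entry of $\Lambda$ has mean one. ∎

From now on, $\mathcal D(\mu)=\mathcal E(\mu)-V^*(\mu)$. This is a convex set that contains $0$.

### 4.3. Uniqueness below the Threshold

Let $\theta<\min\{\theta_*,\varepsilon^2\}$ and $W=\max_\mu\max_{\Delta\in\mathcal D(\mu)}|\Delta|$. By Lemmas 5 and 6, it suffices to show that $W=0$ for large $N$.

Suppose that $W>0$ along a subsequence. Since $W\le CT_N$, we may assume that $N^{-1}\log\max\{W,1\}\to r_0\in[0,\theta]$. We may also assume that $W$ either is bounded or tends to infinity. Fix $\eta>0$ such that $\theta_1=\theta+2\eta<\min\{\theta_*,\varepsilon^2\}$, and put $r=r_0+\eta$. Take $B$ from Lemma 3 and define
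$$S^\sigma=\max\{-\sigma\omega\Delta:(\mu,\omega)\in B,\ \mu\in\mathcal P_N,\ \Delta\in\mathcal D(\mu)\},\qquad m=\min_\mu\min_{\Delta\in\mathcal D(\mu)}\operatorname{av}\Delta\le0.$$
We write the arguments for $\sigma=+1$. Those for $\sigma=-1$ are the same, with the maximum of $\operatorname{av}\Delta$ in place of $m$ and with $K_r^-$ in place of $K^+_r$.

**Lemma 7.**

(a) $m\ge-S^+-C$.

(b) $W\le C\max\{S^+,S^-\}$.

(c) Let $(\mu,\hat\omega)$ be the endpoint of a path from $B$ with rate at most $\theta_1-r$, and let $\omega=\hat\omega+o(1)$ have mass one. Consider a stage equilibrium $(P,z,V^*(\mu)+\Delta)$ with continuations in $\mathcal E$. If $\omega\Delta\le-S^+$, then $[z-z^*(\mu)]\to0$.

*Proof.* We first turn an equilibrium into a plan. Follow an equilibrium from Lemma 4, conditioned on its first lottery. Write $e_t=e^N(t)$ and
$$V_t-V^*(e_t)=\Delta_t=d_t+(m+Z_t)\mathbf 1,\qquad y_t=U(e_t)+d_t,$$
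where $d_t=[\Delta_t]$ is bounded and $0\le Z_t\le CW$. By (18) and Lemma 5,
$$y_t=\mathsf c(P_t,e_t)-\bar{\mathsf c}\mathbf 1+\mathbb E_t(\hat P_ty_{t+1})+q_t\mathbf 1+o(1),\qquad q_t=(1-\beta)|m|+\beta\,\mathbb E_tZ_{t+1}-Z_t.\tag{23}$$
In particular, $q_t$ is bounded.

Assume that $e_0\ge c$ and $Z_0=O(1)$. Then $\mathbb EZ_t=O(t+1)$ for $t\le N$. Fix $n$, and let $\tau$ be the first time at which
$$Z_t>N^{1/4}\quad\text{or}\quad|e_t-e_0P_0\cdots P_{t-1}|>N^{-1/4}.$$
We have $\mathbb P(\tau\le n)\to0$. Define a plan of length $n$ from $e_0$ that uses the matrices $z_t$ of the equilibrium for $t<\tau$, and the zero matrix afterwards.

For $t<\tau$, all entries of $\Lambda$ are within $O(N^{-1/2})$ of $1$ in conditional mean absolute value. Put $\lambda_t=\beta\,\mathbb E_t(Z_{t+1}-N^{1/4})^+$. If $\lambda_t>0$, let $Q_t$ be the mean of $\hat P_t$ under the law tilted by $(Z_{t+1}-N^{1/4})^+$. Otherwise let $Q_t=P_t$. Then
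$$z_t\equiv\mathbb E_ty_{t+1}+\lambda_tQ_t/P_t+o(1).$$
The tilted law has density at most $CW/\lambda_t$. Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies. Hence
$$N\,R_{e_t}(Q_t|P_t)\le\log(CW/\lambda_t).$$
So either $\lambda_t<1/N$, or $R_{\mu_t}(Q_t|P_t)\le r$ for large $N$. In both cases, $\kappa_r(\mu_t,P_t,z_t-\mathbb E_ty_{t+1})\le\lambda_t+o(1)$.

Comparing (23) with (6), and using the kernels of the plan, we obtain in $L^1$
$$y_t-v_t=\mathbb E_t(P_t\cdots P_{n-1}d_n)+\mathbb E_t\sum_{t\le s<n\wedge\tau}q_s\mathbf 1+o(1).\tag{24}$$
The centered part of the first term is $O((1-\varepsilon)^{n-t}\mathbb E_t|d_n|)$. Therefore
$$K_r^+\le\mathbb E\sum_{t<n\wedge\tau}\lambda_t+C\,\mathbb E|d_n|+o(1),\tag{25}$$
with $C$ independent of $n$.

For $t<\tau$, we also have $q_t\ge\lambda_t+\mathbb E_t\min\{Z_{t+1},N^{1/4}\}-Z_t-o(1)$. Summing this inequality and using (24) and (25), we obtain, for bounded $\omega$ of mass one,
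$$\omega\Delta_0-m\ge\omega(v_0-U(e_0))+K_r^++\mathbb E(Z_n;\tau>n)-C\,\mathbb E|d_n|-o(1).\tag{26}$$

Take $\omega=\bar\omega$. The left side of (26) is bounded, and $\mathbb E|[g_t]|=O(t+1)$. By (15), both $K_r^+$ and $\mathbb E(Z_n;\tau>n)$ are at most $C+o(1)$, with $C$ independent of $n$. Compare the plan with the stationary solution at $\bar\mu$ by Lemma 1. Together with (24), this gives
$$\sum_{t\le n}\mathbb E\big(|e_t-\bar\mu|^2+|d_t|^2\big)\le C+o(1).$$
We can thus choose $n=n_N\to\infty$, slowly enough that all the errors above remain $o(1)$, such that
$$\mathbb E|e_n-\bar\mu|+\mathbb E|d_n|\to0.$$
On the event $\{e_n\in B_1,\tau>n\}$, whose probability tends to one, the definition of $S^+$ gives
$$Z_n\ge-S^+-m-C|d_n|.\tag{27}$$

(a) Start from an equilibrium that attains $m$. After one step, $\mathbb EZ_1=O(1)$, and $e_1\ge\varepsilon/2$ with probability tending to one. So there is a starting point with $e_0\ge\varepsilon/2$ and $Z_0=O(1)$. For this point $\mathbb E(Z_n;\tau>n)=O(1)$, and (27) proves (a).

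(b) If $W\to\infty$, the claim follows from (a) and its counterpart for $\sigma=-1$. If $W$ is bounded, then every $Z_0$ is bounded and $\lambda_t=0$. So $K_r^+\to0$ by (25). By Lemma 1, $e_t-\Phi^te_0\to0$ in probability for each fixed $t$, whenever $e_0\ge\varepsilon/2$.

Hence there is a fixed $t$ such that $\mathbb P(e_t\in B_1)\to1$ for any sequence of equilibria and starting points. Since $B_2$ spans $\mathbb R^{\mathsf X}$, iterating the first estimate of Lemma 6 gives $W\le C\max\{S^+,S^-\}+o(W)$.

(c) By (a), $Z_0=O(1)$ and $-S^+-m\le C$. So (27) gives $\mathbb E(Z_n;\tau>n)\ge-S^+-m-o(1)$. Then (26) yields
$$\omega(v_0-U(\mu))+K_r^+\le o(1).$$
By Lemmas 2 and 3(c), the left side is at least $(c-o(1))K_r^+$. Thus $K_r^+\to0$, and Lemmas 2 and 5 give the claim. ∎

*Proof of Theorem 1(a).* By Lemma 7(b), after passing to a subsequence we may assume that $S:=S^+\ge cW$. Choose $(e_0,\omega_0)\in B$ and an equilibrium with $\omega_0\Delta_0=-S$. Let $J_t$ be the rate of the path $\hat P_0,\dots,\hat P_{t-1}$ started at $(e_0,\omega_0)$.

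We define $\omega_{t+1}=\omega_tM_t^N$, with $M^N_t$ from (22), up to the first time $\tau\ge1$ at which
$$\omega_t\Delta_t\ge-S\,\omega_t\mathbf 1\quad\text{or}\quad J_t>\theta_1-r.$$
This is justified by induction on $t\le n_0$. If $t<\tau$, then $\omega_t$ is within $o(1)$ of the weight generated by (5). It has positive mass by Lemma 3(a), and $\hat\omega_t\Delta_t\le-S$. Lemma 7(c) then shows that (22) applies at time $t$, and that $P_t=P^{\mathbf m}(e_t)+o(1)$. These errors are uniform, because Lemma 7(c) holds for arbitrary sequences of data. By Lemma 3(b) and the definition of $S$, we have $\tau\le n_0$.

By (22), both $\beta^t\omega_t\Delta_t$ and $\omega_t\mathbf 1$ are martingales up to $\tau$. The second is positive before $\tau$, so $\mathbb E(\beta^\tau\omega_\tau\mathbf 1)\le\beta$. Consequently,
$$(1-\beta)S\le\mathbb E(\beta^\tau Y),\qquad Y=-\omega_\tau\Delta_\tau-S\,\omega_\tau\mathbf 1.$$
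We bound $Y$ in three cases.

- If $J_\tau\le\theta_1-r$, then $Y\le0$.
- If $J_\tau\le\theta_1$, then $\omega_\tau\mathbf 1>0$. Hence $Y\le C|d_\tau|+C(-m-S)^+\le C\min\{1,W\}$, by Lemma 7(a).
- In all cases, $Y\le CW$.

By (17), $\mathbb P(J_\tau>s)\le e^{-N(s-o(1))}$. Since $\theta_1-r=\theta+\eta-r_0$ and $\min\{1,W\}=We^{-N(r_0+o(1))}$, we obtain
$$c\,W/T_N\le We^{-N(\theta+\eta-o(1))}.$$
This contradicts $N^{-1}\log T_N\to\theta$. ∎

### 4.4. The Folk Theorem above the Threshold

Let $\theta>\theta_*$. Choose $r>0$, an admissible path and a plan that satisfy (8) with $J+r+4\eta<\theta$ for some $\eta>0$. Denote their lengths by $n_2$ and $n_3$. We treat $\sigma=+1$. For $\sigma=-1$, reverse the signs of $W$ and of the penalties. In this section, put
$$W=e^{N(r+\eta)},\qquad\delta=e^{-N(J+2\eta)},$$
so that $(1-\beta)W=o(\delta)$.

**Lemma 8.** For large $N$, every $\mathcal D(\mu)$ contains a vector with average $-W$.

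*Proof.* Let $\mathcal D_k=\mathcal V_k-V^*$. These sets are convex and contain $0$. Call $k$ *good* if every $\mathcal D_k(\mu)$ contains a vector $-W\mathbf 1+d(\mu)$ with $d(\mu)$ centered and $|d(\mu)|\le\delta$. The index $0$ is good. We find a fixed $n$ such that, for large $N$, $k+n$ is good whenever $k$ is. The lemma then follows by compactness. All estimates below are uniform in $k$.

*Step 1: implementing the plan.* At each node of the plan, choose $\lambda_t$ slightly larger than $\kappa_r(\mu_t,P_t,g_t)$. Then $g_t\equiv\lambda_tQ_t/P_t$, where $Q_t$ has positive entries and $R_{\mu_t}(Q_t|P_t)\le r$. Put
$$\chi_t=v_t-U(\mu_t)+\mathbb E_t\sum_{t\le s<n_3}\lambda_s\mathbf 1.$$
By (8), we can arrange that $\omega\chi_0<0$, where $\omega$ is the final unnormalized weight of the path.

We construct backward, for each node and each $e\in\mathcal P_N$, a vector
$$-\beta^{n_3-t}W\mathbf 1+\chi_t^N(e)\in\mathcal D_{k+n_3-t}(e)$$
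such that $\chi^N_t$ is bounded and $\chi^N_t(e)\to\chi_t$ as $N\to\infty$ and $e\to\mu_t$. At $t=n_3$, take $\chi^N_t=d$.

At an earlier node, let $\bar\Delta(e')$ be the conditional mean of the vectors constructed at its successors. If $e$ is outside a small fixed neighborhood of $\mu_t$, use any stage equilibrium with continuation $V^*+\bar\Delta$. Inside this neighborhood, use $P_t$ with the continuation
$$V^*(e')+(1-\phi(b))\bar\Delta(e'),\qquad0\le\phi\le1,$$
which is available by convexity. With $\phi=0$, the matrix $z$ in (18) would satisfy $z\equiv\mathbb E_tv_{t+1}+o(1)$. To obtain $z\equiv z_t$, we need $-\beta\,\mathbb E(\phi\,\Lambda\odot\bar\Delta)$ to be equivalent to a prescribed matrix $\lambda_t(Q_t/P_t+o(1))$.

Take a small full-dimensional simplex of stochastic matrices with $Q_t$ in its interior. Choose possible values $b^j$ of $b$ whose empirical matrices are within $O(1/N)$ of its vertices $Q^j$. At $b^j$,
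$$-\beta\,\Lambda\odot\bar\Delta/W=Q^j/P_t+o(1).$$
The map $Q\mapsto[Q/P_t]$ is an affine bijection from matrices with row sums one onto matrices with centered rows. So the prescribed matrix, divided by $\lambda_t$, is equivalent to an exact convex combination of the matrices in the last display. Let $\alpha_j$ be the coefficients, and set
$$\phi(b^j)=\frac{\alpha_j\lambda_t}{W\,\mathbb P(b=b^j)},$$
with $\phi=0$ elsewhere. If the simplex and the neighborhood are small, (17) gives $\mathbb P(b=b^j)\ge e^{-N(r+\eta/2)}$. Thus $\phi\le1$.

We have obtained an exact stage equilibrium, in which $\phi$ adds $\lambda_t\mathbf 1+o(1)$ to the cost. By (6), (18) and Lemma 5, $\chi^N_t(e)\to\chi_t$, as required.

If we use $\phi=0$ and arbitrary stage equilibria throughout, Lemma 6 gives instead the vectors $-\beta^{n_3}W\mathbf 1+O(\delta)$. By convexity, for all $e$ and all $s\in[0,1]$,
$$-\beta^{n_3}W\mathbf 1+s\chi_0^N(e)+O(\delta)\in\mathcal D_{k+n_3}(e).\tag{28}$$

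*Step 2: waiting for the path.* Fix $e_0\in\mathcal P_N$ and consider $n_1+n_2$ steps. Let $E$ be the following event:

- $|b^N(t)-e_t\otimes P^*(e_t)|\le N^{-1/4}$ during the first $n_1$ steps;
- during the last $n_2$ steps, $\hat P_t$ is within $N^{-1/4}$ of the successive matrices of the path.

Let $p$ be the probability of $E$ under $P^*$. If $n_1$ is large, then (17) and the convergence of $\Phi^{n_1}$ give $p\ge e^{-N(J+\eta)}$ for large $N$, uniformly in $e_0$.

For a constant $C_1$ chosen below, use (28) as terminal vector, with $s=C_1\delta/p$ on $E$ and $s=0$ elsewhere. Choose stage equilibria backward at all histories. Both $s$ and $\delta$ are exponentially small, and constant continuation costs do not affect incentives. So Lemma 6 applies at every stage after these constants are subtracted, and the kernels are exponentially close to $P^*$. In particular, $E$ has probability $(1+o(1))p$.

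With $n=n_1+n_2+n_3$, identity (22) gives a vector $-\beta^nW\mathbf 1+\psi\in\mathcal D_{k+n}(e_0)$, where
$$\psi=\beta^{n_1+n_2}\,\mathbb E\Big(\Pi\,\big(O(\delta)+s\chi^N_0(e_{n_1+n_2})\big)\Big),\qquad\Pi=M_0^N\cdots M^N_{n_1+n_2-1}.$$

Fix $\gamma>0$, and take $n_1$ and then $N$ large. By (13), $\Pi$ is within $\gamma$ of $\mathbf 1\bar\omega$ with probability tending to one. On $E$, the vector $\Pi\chi_0^N$ is within $\gamma$ of $(\omega\chi_0)\mathbf 1$. Both statements hold even if $e_0$ is near the boundary of the simplex. Indeed, by (12), $M(e_0,\hat P_0)\mathbf 1\to\mathbf 1$ as soon as $b^N(0)-e_0\otimes P^*(e_0)\to0$. Thus
$$\psi=\delta\big(O(1)+C_1\,\omega\chi_0\big)\mathbf 1+O\big((1+C_1)\gamma\delta\big),$$
with implicit constants independent of $C_1$, $\gamma$ and $n_1$.

Choose $C_1$ large and then $\gamma$ small. Since $\omega\chi_0<0$, we get $\operatorname{av}\psi\le-\delta$ and $|[\psi]|\le\delta$. As $(1-\beta^n)W=o(\delta)$, the constructed vector has average at most $-W$. Multiplying it by a factor in $(0,1]$ makes its average exactly $-W$. Hence $k+n$ is good. ∎

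*Proof of Theorem 1(b).* By Lemmas 5 and 8, there is an interval $I$ of length $W-O(1)$ that is contained in $\{\operatorname{av}V:V\in\mathcal E(\mu)\}$ for every $\mu$.

Let $\pi$ be the given policy and put $n=\lfloor e^{rN}\rfloor+1$. Subgradients of $\ell$ can be chosen bounded on $\mathsf A_0$. So every value of $\pi$ is of the form $\mathsf P(\tilde z)$ with $|\tilde z|\le C$.

For a history $h$ at time $t\le n$, with the lotteries omitted, let $\mathcal E_t(h)$ be the set of cost vectors of continuation equilibria that agree with $\pi$ before time $n$. It is convex, thanks to the lottery. We show by backward induction that the averages of its elements cover an interval $I_t$, independent of $h$, of length at least $|I|-CN(n-t)$. We start from $I_n=I$.

Let $P=\mathsf P(\tilde z)$ be the value of $\pi$ at $h$. Take $w\in I_{t+1}$ at distance at least $C'N$ from its endpoints. Let $g$ be a bounded matrix whose rows have mean zero under $P$. On a fixed segment in $\mathcal E_{t+1}(h,b)$, choose $V'(b)$ with
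$$\operatorname{av}V'(b)=w+N\sum_{x,y}b(x,y)g(x,y).$$
An agent who moves from $x$ to $y$ expects the last term to equal $g(x,y)$. So, on occupied rows,
$$z\equiv\beta g+\beta\,\mathbb E(\Lambda\odot[V']).$$
The second term is continuous in $g$, and it is bounded independently of $g$ by Lemma 4. If $C'$ is large, Brouwer's theorem gives a bounded $g$ for which $z\equiv\tilde z$ on occupied rows.

This is a stage equilibrium that plays $P$, and its cost has average $\beta w+O(1)$. Use the two extreme values of $w$, convexity, and $(1-\beta)W\le1$. We obtain $I_t$ with $|I_t|\ge|I_{t+1}|-CN$. Since $Nn=o(W)$, the induction reaches $t=0$. Hence $\mathcal E_0(h)$ is nonempty for every initial measure. ∎

## 5. Conclusion

We have shown that large deviations govern the range of discount factors for which a smooth monotone finite-state mean-field game describes the exact symmetric equilibria based on public aggregate observations. When $\theta_*\le\varepsilon^2$, the game passes from a unique equilibrium to a folk theorem at the horizon $e^{\theta_*N+o(N)}$.

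The critical case $\theta=\theta_*$ remains open, as does the range $\varepsilon^2\le\theta<\theta_*$. In that range, a fluctuation may suppress a transition completely, and the dilation used in Lemma 3 is no longer available. It would also be interesting to find the threshold when only the empirical measures of states are observed.

## References

[1] D. Abreu, P. Milgrom, D. Pearce, Information and timing in repeated partnerships, *Econometrica* 59 (1991).

[2] D. Abreu, D. Pearce, E. Stacchetti, Toward a theory of discounted repeated games with imperfect monitoring, *Econometrica* 58 (1990).

[3] P. Cardaliaguet, A. Porretta, Long time behavior of the master equation in mean field game theory, *Anal. PDE* 12 (2019).

[4] P. Cardaliaguet, C. Rainer, An example of multiple mean field limits in ergodic differential games, arXiv:1907.09785.

[5] A. Cohen, E. Zell, Asymptotic Nash equilibria of finite-state ergodic Markovian mean field games, arXiv:2404.11695.

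[6] F. Delarue, D. Lacker, K. Ramanan, From the master equation to mean field game limit theory: large deviations and concentration of measure, *Ann. Probab.* 48 (2020).

[7] A. Dembo, O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed., Springer, 1998.

[8] M. Freidlin, A. Wentzell, *Random Perturbations of Dynamical Systems*, 3rd ed., Springer, 2012.

[9] D. Fudenberg, D. Levine, Efficiency and observability with long-run and short-run players, *J. Econom. Theory* 62 (1994).

[10] D. Gomes, J. Mohr, R. Souza, Discrete time, finite state space mean field games, *J. Math. Pures Appl.* 93 (2010).

[11] E. Green, Noncooperative price taking in large dynamic markets, *J. Econom. Theory* 22 (1980).

[12] F. Höfer, H. M. Soner, A. Yılmaz, Markov perfect equilibria in discrete finite-player and mean-field games, arXiv:2507.04540.

[13] J. Hörner, T. Sugaya, S. Takahashi, N. Vieille, Recursive methods in discounted stochastic games: an algorithm for $\delta\to1$ and a folk theorem, *Econometrica* 79 (2011).

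[14] D. Lacker, On the convergence of closed-loop Nash equilibria to the mean field game limit, *Ann. Appl. Probab.* 30 (2020).

[15] D. Lacker, K. Ramanan, Rare Nash equilibria and the price of anarchy in large static games, *Math. Oper. Res.* 44 (2019).

[16] J.-M. Lasry, P.-L. Lions, Mean field games, *Jpn. J. Math.* 2 (2007).

[17] A. Marcet, R. Marimon, Recursive contracts, *Econometrica* 87 (2019).

[18] J. Mirrlees, The theory of moral hazard and unobservable behaviour: Part I, *Rev. Econom. Stud.* 66 (1999).

[19] H. Sabourian, Anonymous repeated games with a large number of players and random outcomes, *J. Econom. Theory* 51 (1990).

[20] N. Saldi, Large deviations principle for discrete-time mean-field games, arXiv:2102.07865.

[21] T. Sugaya, A. Wolitzky, Repeated games with many players, *Theoretical Economics*, forthcoming (2026).

[22] L. Tangpi, K. Zhang, The convergence problem for ergodic mean field games, arXiv:2612.23040.
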